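# Minimax Dynamic Regret of Adaptive Importance Sampling with Decreasing Step-Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive importance sampling lowers the variance of a stochastic gradient by learning which terms of a finite sum to sample. Its dynamic regret is the cumulative excess variance over the best distribution at each step. For step-sizes of order $1/t$, El Hanchi and Stephens obtained dynamic regret $\mathcal O(T^{2/3})$ for SGD and $\mathcal O(T^{5/6})$ for SGLD. We give a sampler that achieves $\mathcal O(T^{1/2})$ and $\mathcal O(T^{2/3})$ under the same assumptions. On strongly convex objectives it achieves $\mathcal O(T^{1/3})$ for SGD, without assuming bounded gradients. We prove that all three exponents are optimal. The sampler evaluates one gradient per step, adds $\mathcal O(d+\log N)$ operations, and attains these exponents for any setting of its parameters. It measures how far the iterates have moved, and we show that this information is necessary to improve the earlier general theorem.

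## 1 Introduction

Many optimization and sampling problems in statistics involve a function $f:\mathbb R^d\to\mathbb R$ that decomposes as
$$f(x)=\sum_{i=1}^N f_i(x).$$
Stochastic gradient descent (SGD) [1] and stochastic gradient Langevin dynamics (SGLD) [2] access one term at a time:
$$x_{t+1}=x_t-\alpha_t\hat g^t\quad\text{(SGD)},\qquad x_{t+1}=x_t-\alpha_t\hat g^t+\xi_t\quad\text{(SGLD)}.$$
Here the $\xi_t\sim\mathcal N(0,2\alpha_t I_d)$ are independent. Write $g_i^t:=\nabla f_i(x_t)$ and $g^t:=\nabla f(x_t)$. A *sampler* chooses a distribution $p^t$ with positive entries, draws $I_t\sim p^t$, and returns the unbiased estimator $\hat g^t:=g^t_{I_t}/p^t_{I_t}$. It may use $x_1,\dots,x_t$, the previously drawn indices and their gradients, and its own randomness. It evaluates no other gradients.

Let $a_i^t:=\|g_i^t\|$ and $S_t:=\sum_i a_i^t$. The second moment of the estimator is $c_t(p):=\sum_i (a_i^t)^2/p_i$, whose infimum over the simplex is $S_t^2$. The dynamic regret is
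$$\mathrm{Regret}_D(T):=\sum_{t=1}^T R_t,\qquad R_t:=c_t(p^t)-S_t^2=\sum_{i=1}^N\frac{(a_i^t-S_tp_i^t)^2}{p_i^t}.\tag{1}$$

El Hanchi and Stephens [3] assume that the gradients are bounded and Lipschitz, and that the expected length of step $t$ is $\mathcal O(t^{-\delta})$ for some $\delta\in(0,1]$. Their main theorem bounds the expected dynamic regret of their sampler, *Avare*, by $\mathcal O(T^{1-\delta/3})$. We determine the optimal rate, with the following contributions:

- We propose the *anchored sampler* and prove a bound of $\mathcal O(T^{1-\delta/2})$ under the same assumptions. Separating the drift of the iterates from their noise gives further improvements for SGLD and strongly convex SGD.
- We prove matching lower bounds against all samplers, on trajectories generated by SGD and SGLD themselves.
- We show that, under the general assumptions of [3], no sampler that observes only gradient norms can improve on $T^{1-\delta/3}$.

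| Setting | Bound of [3] | This paper |
|---|---|---|
| Expected step length $\mathcal O(t^{-\delta})$ | $\mathcal O(T^{1-\delta/3})$ | $\Theta(T^{1-\delta/2})$ |
| SGD, $\alpha_t\asymp t^{-\beta}$, $\beta\in(0,1]$ | $\mathcal O(T^{1-\beta/3})$ | $\Theta(T^{1-\beta/2})$ |
| SGLD, $\alpha_t\asymp t^{-\beta}$, $\beta\in(0,1]$ | $\mathcal O(T^{1-\beta/6})$ | $\Theta(T^{1-\beta/3})$ |
| Strongly convex SGD, suitable $\alpha_t\asymp 1/t$ | not covered | $\Theta(T^{1/3})$ |

These are worst-case rates. The hard instances depend on $T$ and have non-convex components, and those in the last two rows use $d\ge3$.

## 2 Related work

Importance sampling for stochastic gradients was treated as a bandit problem in [4, 5, 6]. Borsos et al. [6] obtained $\tilde{\mathcal O}(T^{2/3})$ regret against the best fixed distribution. The closest work to ours is [3]. Following SAGA [7], *Avare* stores the last observed gradient norms, and it imposes a common, decreasing floor on the probabilities. We keep its table of norms and its plan of combining a per-step bound with a recursion for the table's error.

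A variant of *Avare* was analyzed without bounded gradients in [8], with guarantees on the optimization error for strongly convex problems. Zhao et al. [9] bound the dynamic regret of a mirror descent sampler by the total variation of the comparator, with an extra cost for comparators near the boundary of the simplex. We know of no earlier improvement to the exponents of [3]. All these samplers learn from gradient norms alone, so Proposition 2 applies to them.

Several of our ingredients have precedents. Stich et al. [10] choose probabilities from upper and lower bounds on the gradient norms. Menickelly and Wild [11] choose them from Lipschitz constants and distances to the last evaluation points, within a trust-region method. Confidence radii that grow between observations appear in the restless bandits of Slivkins and Upfal [12]. Our anchor resembles the snapshot of SVRG [13], although no full gradient is computed there. Our lower bounds use the classical device of hiding independent local perturbations, as in Assouad's method [14] and in non-stationary bandits [15].

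What we add is a self-tuning rule for moving the anchor, a potential function adapted to it, and lower bounds that account for the sampler's influence on the trajectory.

## 3 Algorithm

We first motivate the sampler, then define it and describe its cost.

### 3.1 High level ideas

Consider an index whose last observed gradient was zero. Giving it probability $\varepsilon$ wastes about $\varepsilon$ per step and leaves it unobserved for about $1/\varepsilon$ steps. This probability is adequate if the iterates move by about $\varepsilon$ during that time. Motion at speed $\nu$ therefore suggests $\varepsilon\approx\sqrt\nu$. Centered steps of size $\sigma$ cover only a distance $\sigma/\sqrt\varepsilon$, which suggests $\varepsilon\approx\sigma^{2/3}$.

Both scales arise automatically if we add to each stored norm a bound on the distance to the point where it was observed. Computing all these distances would cost $Nd$ operations per step. Adding up step lengths would be cheap, but would miss the cancellation between noisy steps. We instead measure distances through a single *anchor*, which moves only when the iterate is far from it relative to the average uncertainty in the table.

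### 3.2 Explicit form

The sampler has parameters $\kappa,w_0>0$. It keeps an anchor $y$, norms $b_i$, and radii $w_i$, whose current mean is denoted $\bar w$. Initially $y=x_1$, $b_i=0$ and $w_i=w_0$. Step $t$ is as follows.

1. **Anchor.** Let $D_t:=\|x_t-y\|$. If $D_t>\bar w/2$, add $D_t$ to every $w_i$ and set $y\gets x_t$. We call this a *move*.
2. **Sample.** Denote the current values by $b_i^t,w_i^t,\bar w^t$, and draw $I_t$ from
$$p_i^t:=\frac{u_i^t}{U_t},\qquad u_i^t:=b_i^t+\kappa(w_i^t+\bar w^t),\qquad U_t:=\sum_i u_i^t.$$
3. **Record.** Set $b_{I_t}\gets a^t_{I_t}$ and $w_{I_t}\gets\bar w^t/2$.

The radii stay positive, and so do the probabilities. The next lemma, proved in Appendix A, shows that the radii control the error of the table.

**Lemma 1.** *Suppose every $\nabla f_i$ is $L$-Lipschitz. Let $L':=\max\{L,\max_i\|\nabla f_i(x_1)\|/w_0\}$ and $M:=1+L'/\kappa$. Then for all $i$ and $t$,*
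$$|a_i^t-u_i^t|\le M\kappa(w_i^t+\bar w^t)\qquad\text{and}\qquad a_i^t\le Mu_i^t.$$

### 3.3 Implementation details

We store $w_i=\tilde w_i+o$ with a common offset $o$, so that a move changes only $o$ and $y$. We also maintain $\sum_i\tilde w_i$ and a balanced binary tree of partial sums of $b_i+\kappa\tilde w_i$. The sampling weight of a subtree is its stored sum plus $\kappa(o+\bar w)$ times its number of leaves. Sampling and recording each traverse one branch. The overhead is thus $\mathcal O(d+\log N)$ arithmetic operations per step and $\mathcal O(N+d)$ memory.

## 4 Theory

This section gives the upper bounds, with full proofs in Appendix B. The point $x_1$ is fixed. Let $\mathcal F_t$ be the history just before $I_t$ is drawn, let $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$, and let $\log_+:=\max\{\log,0\}$.

**Assumption 1** (Bounded gradients). $\|\nabla f_i(x)\|\le G$ for all $i$ and $x$.

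**Assumption 2** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3** (Drift and noise). We can write $x_{t+1}-x_t=v_t+\zeta_t$, where both terms are $\mathcal F_{t+1}$-measurable and
$$\mathbb E\|v_t\|\le\nu_t,\qquad \mathbb E_t\zeta_t=0,\qquad\mathbb E\|\zeta_t\|^2\le\sigma_t^2$$
for deterministic non-increasing sequences $\nu_t,\sigma_t\ge0$.

The first two assumptions are those of [3]. The third assumption of [3] bounds the conditional expected step length by $A/(B+t-1)^\delta$ with $B\ge1$. It implies ours, with that value of $\nu_t$ and $\sigma_t=0$.

**Proposition 1.** *Under Assumption 1, with non-increasing step-sizes and any sampler, SGD and SGLD satisfy Assumption 3 with $\nu_t=NG\alpha_t$. We may take $\sigma_t^2=0$ for SGD and $\sigma_t^2=2d\alpha_t$ for SGLD.*

We summarize the radii by one number $\lambda_t$, the unique solution of
$$\sum_{i=1}^N(w_i^t-\lambda_t)_+=N\lambda_t.\tag{2}$$
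Comparing the two sides at $\bar w^t/2$ and at $\bar w^t$ shows that
$$\bar w^t/2\le\lambda_t\le\bar w^t.\tag{3}$$
This number controls the regret of a single step.

**Lemma 2.** *Under Assumption 2, $R_t\le4M^2N\kappa U_t\lambda_t$.*

Recording an observation can increase $\bar w$, but it cannot increase $\lambda$. Let $\lambda_t'$ be the solution of (2) for the radii after the recording step.

**Lemma 3.** *We have $\lambda_t'\le\lambda_t$ and $\mathbb E_t[\lambda_t-\lambda_t']\ge\kappa\lambda_t^2/U_t$. For $t\geq2$, we have $\lambda_t<3D_t$ if the anchor moves at time $t$, and $\lambda_t=\lambda'_{t-1}$ otherwise.*

Solving this recursion gives our main result.

**Theorem 1.** *Let $\kappa,w_0>0$ be arbitrary and set $\ell:=NG/\kappa$. Under Assumptions 1–3, the anchored sampler satisfies, for every $T\ge1$,*
$$\mathbb E[\mathrm{Regret}_D(T)]\le216M^2N^3G^2\left[\sum_{t=1}^T\left(\Big(\frac{\nu_t}{\ell}\Big)^{1/2}+\Big(\frac{\sigma_t}{\ell}\Big)^{2/3}\right)+1+\log T+\log_+\frac{w_0}{\ell}\right].$$

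*Proof outline.* We track $\log_+(\lambda_t/(3\theta_t))$ for thresholds $\theta_t$ that appear only in the analysis. Regret beyond order $\theta_t$ is paid for by a decrease of this potential. A move raises the potential by at most $\log_+(D_t/\theta_t)$. In expectation, these increases total at most $\sum_t(\nu_t/\theta_t+\sigma_t^2/\theta_t^2)$ plus a logarithmic term. We then optimize the thresholds. ∎

From now on, $\alpha_t:=E/(F+t-1)^\beta$ with $E>0$, $F\ge1$ and $\beta\in(0,1]$. Evaluating the sums in Theorem 1 with Proposition 1 gives the following.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and take $\kappa=L$ and $w_0=G/L$. Up to an absolute constant factor and terms of lower order in $T$, the expected dynamic regret is at most:*

- *(a) $N^{5/2}G^{3/2}\sqrt{LA}\;T^{1-\delta/2}$ under the step length assumption of [3];*
- *(b) $N^3G^2\sqrt{LE}\;T^{1-\beta/2}$ for SGD;*
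- *(c) $N^{7/3}G^{4/3}L^{2/3}(dE)^{1/3}\,T^{1-\beta/3}$ for SGLD.*

*The same powers of $T$ hold for every fixed $\kappa,w_0>0$.*

On a strongly convex objective the gradients are unbounded, but the drift of SGD becomes small compared with its noise. The sampler benefits from this without modification.

**Theorem 2.** *Suppose Assumption 2 holds and $f$ is $\mu$-strongly convex with minimizer $x^*$. Suppose also that $\beta\in(1/2,1)$, or that $\beta=1$ and $\mu E>1/3$. Then SGD with the anchored sampler satisfies*
$$\mathbb E[\mathrm{Regret}_D(T)]=\mathcal O(T^{1-2\beta/3}).$$
*The constant depends only on $N,L,\mu,E,F,\beta,\kappa,w_0$ and on upper bounds for $\|x_1-x^*\|$ and $\max_i\|\nabla f_i(x^*)\|$.*

## 5 Lower bounds

We now show that these rates cannot be improved, even by a sampler that knows $T$ and all the problem constants. The proofs are in Appendix C.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $N\ge2$, $G,L>0$ and the step-size parameters. For all sufficiently large $T$ and every sampler:*

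*(a) In any dimension, there is an instance satisfying Assumptions 1 and 2 on which SGD has*
$$\mathbb E[\mathrm{Regret}_D(T)]\ge cN^3G^2\sqrt{LE}\;T^{1-\beta/2}.$$

*(b) For $d\ge3$, there is such an instance on which SGLD has*
$$\mathbb E[\mathrm{Regret}_D(T)]\ge cN^{7/3}G^{4/3}\min\{L,NG^2\}^{2/3}E^{1/3}\,T^{1-\beta/3}.$$

*(c) For $d=3$, $N=7$ and $\alpha_t=1/t$, there is an instance of Theorem 2 with $L=\mu=1/2$, $\|x_1-x^*\|\le1$ and $\max_i\|\nabla f_i(x^*)\|\le2$ on which SGD has*
$$\mathbb E[\mathrm{Regret}_D(T)]\ge cT^{1/3}.$$

*Proof outline.* We hide independent small bumps in some components, one in each cell of a fine grid. Sampling these components often is costly because their gradients are small. Sampling them rarely is also costly, because the trajectory keeps entering cells whose bumps are unknown. ∎

Part (a) matches Corollary 1(b) in every parameter. Taking $A=NGE$, $B=F$ and $\delta=\beta$, it also matches Corollary 1(a). Part (b) matches Corollary 1(c) for fixed $d\ge3$ when $L\le NG^2$.

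Our last result explains why the sampler looks at the iterates.

**Proposition 2.** *Fix $\delta\in(0,1]$. Suppose $p^t$ depends only on $(I_s,a^s_{I_s})_{s<t}$ and on independent randomness. For all sufficiently large $T$, there are functions and a random sequence $(x_t)$ satisfying the assumptions of [3], with $N=2$ and $G=L=A=B=1$, such that $\mathbb E[\mathrm{Regret}_D(T)]\ge cT^{1-\delta/3}$.*

The general theorem of [3] is therefore sharp for samplers of this type. The sequence in the proof is not generated by SGD or SGLD, so the proposition does not determine the rate of *Avare* for those two dynamics.

## Broader Impact

This work is theoretical. It identifies how closely a sampler can track the optimal importance distribution with one gradient evaluation per step. We have not evaluated the method experimentally, and its practical benefit will depend on how unequal the gradient norms are.

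## Appendix A: Algorithm

### A.1 Proof of Lemma 1

We claim that $\big|\|\nabla f_i(y)\|-b_i\big|\le L'w_i$ at all times. This holds initially by the definition of $L'$. A move changes $\|\nabla f_i(y)\|$ by at most $LD_t$ and adds $D_t$ to $w_i$, so it preserves the claim. After the anchor step, $\|x_t-y\|\le\bar w^t/2$, so recording also preserves it.

It follows that $|a_i^t-b_i^t|\le L'(w_i^t+\bar w^t)$. Both assertions now follow from the definition of $u_i^t$. ∎

## Appendix B: Theory

### B.1 Proof of Proposition 1

Take $v_t=-\alpha_t\hat g^t$, so that $\mathbb E_t\|v_t\|=\alpha_tS_t\le NG\alpha_t$. Take $\zeta_t=0$ for SGD and $\zeta_t=\xi_t$ for SGLD. ∎

### B.2 Proof of Lemma 2

By (1), $R_t$ is the conditional variance of $a^t_{I_t}/p^t_{I_t}$. It is therefore at most the mean squared deviation of this variable from $U_t$. Using Lemma 1 and $u_i^t\ge\kappa(w_i^t+\bar w^t)$,
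$$R_t\le U_t\sum_i\frac{(a_i^t-u_i^t)^2}{u_i^t}\le M^2\kappa U_t\sum_i(w_i^t+\bar w^t)=2M^2N\kappa U_t\bar w^t.$$
Now apply (3). ∎

### B.3 Proof of Lemma 3

Let $w_i'$ be the radii after recording, and let $h(\lambda):=\sum_i(w_i'-\lambda)_+-N\lambda$. This function is strictly decreasing and $2N$-Lipschitz, and its root is $\lambda_t'$. Since $w'_{I_t}=\bar w^t/2\le\lambda_t$, equation (2) gives $h(\lambda_t)=-(w^t_{I_t}-\lambda_t)_+$. Hence
$$\lambda_t-\lambda_t'\ge\frac{(w^t_{I_t}-\lambda_t)_+}{2N}.$$
If $w_i^t>\lambda_t$, then $p_i^t\ge2\kappa\lambda_t/U_t$ by (3). Therefore
$$\mathbb E_t[\lambda_t-\lambda_t']\ge\frac{2\kappa\lambda_t}{U_t}\cdot\frac{N\lambda_t}{2N}=\frac{\kappa\lambda_t^2}{U_t}.$$
Just before a move the mean radius is less than $2D_t$, so afterwards $\lambda_t\le\bar w^t<3D_t$. Without a move the radii do not change. ∎

### B.4 Solution of the recursion

Fix deterministic thresholds $\theta_1\ge\dots\ge\theta_T>0$. Let $s_0=1$, and let $s_1<s_2<\dots$ be the times of the moves up to $T$. Define
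$$\Gamma_t:=\log_+\frac{\lambda_t}{3\theta_t}-\log_+\frac{\lambda_t'}{3\theta_t}\ge0,$$
$$\Lambda:=2\log\frac{\max\{w_0,\theta_1\}}{\theta_T},\qquad\Phi:=\sum_{k\ge1}\log_+\frac{\|x_{s_k}-x_{s_{k-1}}\|}{\theta_{s_{k-1}}}.$$

**Lemma 4.** *We have*
$$\mathbb E_t\Gamma_t\ge\frac{\kappa(\lambda_t-3\theta_t)_+}{U_t},\qquad\sum_{t=1}^T\Gamma_t\le\Lambda+\Phi.\tag{4}$$
*Suppose $x_{t+1}-x_t=v_t+\zeta_t$, where the $\zeta_t$ are martingale differences. Then, whenever the right-hand sides are finite,*
$$\mathbb E\Phi\le\sum_{t<T}\left(\frac{\mathbb E\|v_t\|}{\theta_t}+\frac{\mathbb E\|\zeta_t\|^2}{\theta_t^2}\right),\qquad\|\Phi\|_{L^2}\le\sum_{t<T}\left(\frac{\|v_t\|_{L^2}}{\theta_t}+\frac{6\|\zeta_t\|_{L^4}^2}{\theta_t^2}\right).\tag{5}$$

*Proof.* **Expected decrease.** If $\lambda_t>3\theta_t$, the inequality $\log z\ge1-1/z$ gives
$$\Gamma_t=\min\left\{\log\frac{\lambda_t}{\lambda_t'},\log\frac{\lambda_t}{3\theta_t}\right\}\ge\left(1-\frac{\lambda_t'}{\lambda_t}\right)\left(1-\frac{3\theta_t}{\lambda_t}\right),$$
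because both factors lie in $[0,1]$. Lemma 3 yields the first part of (4).

**Total decrease.** By telescoping,
$$\sum_{t=1}^T\Gamma_t\le\log_+\frac{w_0}{\theta_1}+\sum_{t=2}^T\left(\log_+\frac{\lambda_t}{3\theta_t}-\log_+\frac{\lambda'_{t-1}}{3\theta_{t-1}}\right).$$
If there is no move at time $t$, the summand is at most $\log(\theta_{t-1}/\theta_t)$. If $t=s_k$, Lemma 3 bounds it by
$$\log_+\frac{D_t}{\theta_t}\le\log_+\frac{\|x_{s_k}-x_{s_{k-1}}\|}{\theta_{s_{k-1}}}+\log\frac{\theta_{s_{k-1}}}{\theta_{s_k}}.$$
In each of the two cases, the logarithms of the threshold ratios sum to at most $\log(\theta_1/\theta_T)$. This proves the second part of (4).

**Cost of the moves.** Let $s(t)$ be the largest $s_k\le t$, which is $\mathcal F_t$-measurable. Then $\tilde\zeta_t:=\zeta_t/\theta_{s(t)}$ is a martingale difference with $\|\tilde\zeta_t\|\le\|\zeta_t\|/\theta_t$. Define
$$Z_t:=\sum_{u=s(t)}^{t-1}\tilde\zeta_u,\qquad V_t:=\sum_{u<t}\big(2\langle Z_u,\tilde\zeta_u\rangle+\|\tilde\zeta_u\|^2\big).$$
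Expanding squares between consecutive moves gives
$$V_t=\|Z_t\|^2+\sum_{k\ge1:\,s_k\le t}\Big\|\sum_{u=s_{k-1}}^{s_k-1}\tilde\zeta_u\Big\|^2.$$
Since $\log_+(a+b)\le a+b^2$ for $a,b\ge0$, we get
$$\Phi\le\sum_{t<T}\frac{\|v_t\|}{\theta_t}+V_T.$$
The first bound in (5) follows from $\mathbb EV_T=\sum_{t<T}\mathbb E\|\tilde\zeta_t\|^2$.

For the second, let $q:=\sum_{t<T}\|\tilde\zeta_t\|_{L^4}^2$. The process $V_t$ is a non-negative submartingale, so $\|V_t\|_{L^2}\le\|V_T\|_{L^2}$. Orthogonality of martingale differences, $\|Z_t\|^2\le V_t$, and Cauchy–Schwarz give
$$\|V_T\|_{L^2}\le q+2\Big(\sum_{t<T}\mathbb E\big[V_t\|\tilde\zeta_t\|^2\big]\Big)^{1/2}\le q+2\sqrt{q\|V_T\|_{L^2}}.$$
Thus $\|V_T\|_{L^2}\le(1+\sqrt2)^2q\le6q$. ∎

### B.5 Proof of Theorem 1

Let $z_t:=\kappa\lambda_t/G$ and $\bar z_t:=\min\{z_t,1\}$. We first show that
$$R_t\le12M^2N^2G^2\bar z_t.\tag{6}$$
We always have $U_t\le NG+2N\kappa\bar w^t$. If $\kappa\bar w^t\le G$, then $U_t\le3NG$ and $z_t\le1$, so Lemma 2 gives (6). Otherwise $U_t\le3N\kappa\bar w^t$, so every $p_i^t\ge1/(3N)$ and $R_t\le3N^2G^2$. In this case $\bar z_t\ge1/2$, and (6) holds again.

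Next, $U_t\le NG(1+4z_t)$ by (3). Put $\epsilon_t:=3\kappa\theta_t/G$. The map $z\mapsto(z-\epsilon_t)_+/(1+4z)$ is non-decreasing on $[0,\infty)$, so (4) gives
$$\mathbb E_t\Gamma_t\ge\frac{(z_t-\epsilon_t)_+}{N(1+4z_t)}\ge\frac{\bar z_t-\epsilon_t}{5N}.$$
Substituting in (6) and summing,
$$\mathbb E[\mathrm{Regret}_D(T)]\le12M^2N^3G^2\left(\frac3\ell\sum_{t=1}^T\theta_t+5\Lambda+5\,\mathbb E\Phi\right).\tag{7}$$

Let $\varphi_t:=(\nu_t/\ell)^{1/2}+(\sigma_t/\ell)^{2/3}$ and choose $\theta_t:=\ell(\varphi_t+1/T)$. Then (5) gives $\mathbb E\Phi\le\sum_t\varphi_t$. Also,
$$\Lambda\le2\log T+2\log_+(w_0/\ell)+2\varphi_1.$$
The parenthesis in (7) is therefore at most $18\big(\sum_t\varphi_t+1+\log T+\log_+(w_0/\ell)\big)$. ∎

### B.6 Proof of Theorem 2

In this proof, $C$ denotes constants depending only on the quantities listed in the theorem. Set
$$X_t:=1+\max_{u\le t}\|x_u-x^*\|,\qquad v_t:=-\alpha_tg^t,\qquad\zeta_t:=-\alpha_t(\hat g^t-g^t).$$

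**Pathwise bounds.** Smoothness gives $b_i^t\le CX_t$, and Lemma 3 gives $\lambda_t\le\max\{w_0,6X_t\}$. Hence $U_t\le CX_t$. By Lemma 1, $\|\hat g^t\|\le MU_t\le CX_t$ for every value of $I_t$, so $\|\zeta_t\|\le C\alpha_tX_t$. In particular, each $X_t$ is a bounded random variable.

**Moments.** Strong convexity gives
$$\|x_{t+1}-x^*\|^2\le(1-2\mu\alpha_t)\|x_t-x^*\|^2+2\langle x_t-x^*,\zeta_t\rangle+C\alpha_t^2X_t^2.\tag{8}$$
Dropping the contraction and summing,
$$X_{t+1}^2\le C+4\max_{k\le t}\Big|\sum_{u\le k}\langle x_u-x^*,\zeta_u\rangle\Big|+C\sum_{u\le t}\alpha_u^2X_u^2.$$
Square this, and apply Doob's inequality to the martingale and Cauchy–Schwarz to the last sum. Since $\sum_u\alpha_u^2<\infty$,
$$\mathbb EX_{t+1}^4\le C+C\sum_{u\le t}\alpha_u^2\,\mathbb EX_u^4.$$
Gronwall's inequality gives $\sup_t\mathbb EX_t^4\le C$.

We next show that $\mathbb E\|x_t-x^*\|^2\le K\alpha_t^{2/3}$ for a constant $K$. The step-size assumption provides $c_0>0$ and $t_0$ such that, for $t\ge t_0$, we have $2\mu\alpha_t\le1$ and
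$$\Big(\frac{\alpha_{t+1}}{\alpha_t}\Big)^{2/3}\ge1-\frac{2\beta}{3(F+t-1)}\ge1-(2\mu-c_0)\alpha_t.$$
Taking expectations in (8), the claim passes from $t$ to $t+1$ whenever $Kc_0\alpha_t^{5/3}\ge C\alpha_t^2$. A sufficiently large $K$ ensures this and also covers $t\le t_0$.

Consequently $\|v_t\|_{L^2}\le C\alpha_t^{4/3}$ and $\|\zeta_t\|_{L^4}\le C\alpha_t$.

**Regret.** Choose $\theta_t:=\alpha_t^{2/3}$. Then $\Lambda\le C(1+\log T)$, and (5) gives $\|\Phi\|_{L^2}\le C\sum_{t\le T}\theta_t$. By Lemma 2 and (4),
$$R_t\le4M^2N\big(3\kappa\theta_tU_t+\mathbb E_t[U_t^2\Gamma_t]\big).$$
Using $U_t\le CX_T$, $\Gamma_t\ge0$, (4), and Cauchy–Schwarz,
$$\mathbb E[\mathrm{Regret}_D(T)]\le C\sum_{t\le T}\theta_t+C\,\mathbb E\big[X_T^2(\Lambda+\Phi)\big]\le CT^{1-2\beta/3}.\qquad∎$$

## Appendix C: Lower bounds

In this appendix, $c$ and $C$ denote positive absolute constants. Asymptotic statements are for $T\to\infty$ with the problem parameters fixed, and are uniform over samplers. We write $x^{(1)}$ for the first coordinate and $e_k$ for the standard basis vectors. We set $x_1=0$, $\tilde g^t:=\hat g^t-g^t$ and $\mathcal W:=\{t:T/2<t\le T\}$.

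We construct instances with $d\in\{1,3\}$. Further coordinates can be added and ignored by the functions, since they give the sampler at most some independent randomness.

### C.1 Hidden components

Fix a smooth function $\chi$ supported in $(-1,1)^d$ and equal to $1$ near $[-1/2,1/2]^d$. Let $\psi(x):=x^{(1)}\chi(x)$. Choose an absolute constant $C_0\ge1$ that bounds $2^d\|\nabla\psi\|$ and $2^d\|\nabla^2\psi\|$. For $\eta,r>0$, a *hidden component* is
$$f_j(x):=\frac{\eta r^2}{C_0}\sum_{z\in\mathbb Z^d}\omega_{j,z}\,\psi(x/r-z),$$
where the $\omega_{j,z}$ are independent and uniform on $\{-1,0,1\}$. At most $2^d$ terms are active at any point. Hence $\|\nabla f_j\|\le\eta r$, and $\nabla f_j$ is $\eta$-Lipschitz.

Our instances have $n$ hidden components. The other components are deterministic, and their gradient norms sum to at least some $S_0>0$ everywhere. Put $\varepsilon:=\eta r/S_0$.

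Let $\bar R$ be the expected regret, averaged also over $\omega$. A lower bound on $\bar R$ implies the same bound for some fixed $\omega$. In martingale arguments we include $\omega$ in the filtration, although the sampler does not observe it.

**Lemma 5.** *Let $\mathcal T\subseteq\{1,\dots,T\}$ be any random set, and define*
$$Q:=\#\{(s,t)\in\mathcal T^2:\|x_s-x_t\|_\infty\le3r\}.$$
*If $\varepsilon\le1/6$, $\mathbb E|\mathcal T|\ge T/4$ and $\varepsilon\,\mathbb EQ\le T/192$, then $\bar R\ge cnS_0^2\varepsilon T$.*

*Proof.* Fix a hidden index $j$, and let $R_{t,j}:=(a_j^t-S_tp_j^t)^2/p_j^t$ be its term in (1). It suffices to show that $\mathbb E\sum_tR_{t,j}\ge cS_0^2\varepsilon T$.

**Frequent sampling.** We have $R_{t,j}\ge\max\{0,S_t(S_tp_j^t-2a_j^t)\}$, with $S_t\ge S_0$ and $a_j^t\le\varepsilon S_0$. Therefore
$$R_{t,j}\ge S_0^2(p_j^t-2\varepsilon).\tag{9}$$
Let $K$ be the number of draws of $j$. If $\mathbb EK>3\varepsilon T$, summing (9) finishes the proof. Assume from now on that $\mathbb EK\le3\varepsilon T$.

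**Many times are fresh.** Let $z(t)\in\mathbb Z^d$ be defined by $x_t\in r(z(t)+[-1/2,1/2)^d)$. Call $t$ *fresh* if no $s<t$ has both $I_s=j$ and $x_s\in r(z(t)+(-1,1)^d)$.

Assign each non-fresh $t\in\mathcal T$ to one such $s$. This forms at most $K$ groups, and the iterates in each group have $\ell_\infty$-diameter at most $3r$. By Cauchy–Schwarz, the groups contain at most $\sqrt{KQ}$ times in total. Since
$$\mathbb E\sqrt{KQ}\le\sqrt{\mathbb EK\,\mathbb EQ}\le T/8,$$
the expected number of fresh times is at least $T/8$.

**Fresh times are costly.** Fix $z$, and condition on all sources of randomness other than $\omega_{j,z}$. The three possible runs agree until $j$ is drawn at a point of $r(z+(-1,1)^d)$. Thus the event $\{t\text{ is fresh},\ z(t)=z\}$ does not depend on $\omega_{j,z}$. On this event, neither do $x_t$ and $p^t$.

On the same event, $g_j^t=g+\omega_{j,z}he_1$, where $g$ is fixed and $h:=\eta r/C_0$. The three possible norms are at most $\eta r$ and satisfy $a_+^2+a_-^2-2a_0^2=2h^2$. Two of them therefore differ by at least
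$$h_0:=\frac{h^2}{2\eta r}=\frac{\varepsilon S_0}{2C_0^2}.$$
If $p_j^t\ge3\varepsilon$, then (9) gives $R_{t,j}\ge S_0^2\varepsilon$. Otherwise $p_j^t<1/2$, and two of the three values of
$$a_j^t-S_tp_j^t=(1-p_j^t)a_j^t-p_j^t\sum_{i\ne j}a_i^t$$
differ by at least $h_0/2$. The mean square of the three values is then at least $h_0^2/24$, so the conditional mean of $R_{t,j}$ is at least $h_0^2/(72\varepsilon)$.

In both cases the conditional mean is at least $S_0^2\varepsilon/(288C_0^4)$. Summing over $z$ and $t$ completes the proof. ∎

### C.2 Proof of Theorem 3(a) and (b)

Take $n=\lfloor N/2\rfloor$ hidden components, and let the others be $f_i(x)=-Gx^{(1)}$. Then $S_0=(N-n)G\in[NG/2,NG]$. Write $\alpha:=\alpha_T$, so that $\alpha\le\alpha_t\le2\alpha$ on $\mathcal W$.

Below, $\eta\le L$ is fixed and $r\to0$. For large $T$, Assumptions 1 and 2 therefore hold and $n\varepsilon\le1/6$. Our goal is to show $\bar R\ge cnS_0^2\varepsilon T$, so we may assume $\bar R\le S_0^2T$. Since $S_t\le2S_0$, this gives
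$$\sum_{t\le T}\mathbb E\|\tilde g^t\|^2\le5S_0^2T.\tag{10}$$

**The trajectory rarely returns.** We use the Hájek–Rényi–Chow inequality [16]. If $Y_k$ is a square-integrable martingale with $Y_0=0$, and $\gamma_k>0$ is deterministic and non-decreasing, then
$$\mathbb P(\exists k:|Y_k|>\gamma_k)\le\sum_k\frac{\mathbb E(Y_k-Y_{k-1})^2}{\gamma_k^2}.$$

Let $\gamma:=\alpha S_0/4$. For $u\in\mathcal W$, the conditional mean of $x^{(1)}_{u+1}-x^{(1)}_u$ is at least $\alpha S_0(1-n\varepsilon)\ge2\gamma$. Let $\Delta_u$ be this increment minus its conditional mean. By (10),
$$\sum_{u\in\mathcal W}\mathbb E\Delta_u^2\le20\alpha^2S_0^2T+4\iota\alpha T,$$
where $\iota=0$ for SGD and $\iota=1$ for SGLD.

Let $m$ be an integer with $\gamma m>3r$. Call $s\in\mathcal W$ *escaping* if
$$\Big|\sum_{u=s}^{s+k-1}\Delta_u\Big|\le\gamma\max\{k,m\}\qquad\text{for all }1\le k\le T-s.$$
If $s$ is escaping and $s+m\le t\le T$, then
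$$x_t^{(1)}-x_s^{(1)}\ge\gamma(t-s)>3r.\tag{11}$$
Apply the inequality for each $s$ and sum, using $\sum_{k\ge1}\max\{k,m\}^{-2}\le2/m$. The expected number of non-escaping times in $\mathcal W$ is at most
$$T\left(\frac{640}{m}+\frac{128\,\iota}{\alpha S_0^2m}\right).\tag{12}$$

**Part (a).** Take $d=1$ and, with $\rho:=1/100$,
$$\eta:=L,\qquad r:=\rho S_0\sqrt{\alpha/L},\qquad m:=\lfloor3r/\gamma\rfloor+1.$$
Then $\varepsilon=\rho\sqrt{L\alpha}$ and $m\sim12\rho/\sqrt{L\alpha}\to\infty$.

Let $\mathcal T$ be the set of escaping times. By (12), $\mathbb E|\mathcal T|\ge T/2-o(T)$. By (11), $Q\le2mT$, so $\varepsilon Q\le(24\rho^2+o(1))T\le T/192$ for large $T$. Lemma 5 gives $\bar R\ge cN^3G^2\sqrt{L\alpha_T}\,T$, which proves (a).

**Part (b).** Take $d=3$ and, for a small absolute constant $\rho$,
$$\eta:=\min\Big\{L,\frac{S_0^2}{2^{14}n}\Big\},\qquad r:=\rho\Big(\frac{\alpha S_0}{\eta}\Big)^{1/3},\qquad m:=\Big\lceil\frac{2^{11}}{\alpha S_0^2}\Big\rceil.$$
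For large $T$ we have $\gamma m\ge512/S_0>3r$ and $\alpha m\le2^{12}/S_0^2$. The bound (12) is at most $T/16+o(T)$.

Let $\mathcal T$ consist of the escaping times $s$ that also satisfy
$$\Big\|\sum_{u=s}^{s+k-1}\alpha_u\tilde g^u\Big\|\le r/2\qquad\text{for all }k\le\min\{m,T-s\}.$$
By Doob's maximal inequality and (10), the expected number of times in $\mathcal W$ that violate this condition is at most
$$\frac{80\alpha^2mS_0^2T}{r^2}=\mathcal O(\alpha^{1/3}T)=o(T).$$
Hence $\mathbb E|\mathcal T|\ge T/4$ for large $T$.

Suppose a pair $s<t$ is counted by $Q$. By (11), $t-s<m$. Between these times the hidden components contribute a drift of norm at most $2\alpha mn\eta r\le r/2$. The SGLD update then implies
$$\Big\|\sum_{u=s}^{t-1}(\alpha_uS_0e_1+\xi_u)\Big\|_\infty\le4r.$$
This vector is Gaussian, with three independent coordinates of variance at least $2\alpha(t-s)$. With $H:=r^2/\alpha\to\infty$, the event has probability at most $C(H/(t-s))^{3/2}$. Therefore
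$$\mathbb EQ\le T+2T\sum_{k\ge1}\min\{1,C(H/k)^{3/2}\}\le CTH.\tag{13}$$
Since $\varepsilon H=\rho^3$, Lemma 5 applies when $\rho$ is small enough. Substituting $\varepsilon=\rho(\alpha\eta^2/S_0^2)^{1/3}$ and $\eta\ge c\min\{L,NG^2\}$ proves (b). ∎

**Remark.** These objectives are unbounded below, but the same bounds hold, with half the constant, when $f$ is required to be coercive and $e^{-f}$ integrable. For $\varrho\ge2G/L$, replace each linear component by the Moreau envelope, with parameter $1/L$, of $\max\{-Gx^{(1)},G\|x\|-3G\varrho\}$. This preserves Assumptions 1 and 2, makes $f$ grow linearly, and leaves the gradients unchanged on $\{\|x\|\le\varrho\}$.

Given a sampler for the modified instances, run it on the original ones and switch to uniform sampling once the iterates leave this ball. This adds at most $N^2G^2T$ times the exit probability to its expected regret. By Markov's inequality, that probability is at most $\varrho^{-1}\sum_{t\le T}(NG\alpha_t+\sqrt{2d\alpha_t})$. Taking $\varrho$ large gives the claim.

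### C.3 Proof of Theorem 3(c)

Set $e_{k+3}:=-e_k$ for $k=1,2,3$, and define
$$f_i(x):=\frac{\|x\|^2}{12}+\langle e_i,x\rangle,\qquad i=1,\dots,6.$$
Let $f_7$ be hidden, with $\eta=1/2$ and $r=\rho T^{-2/3}$ for a small absolute constant $\rho\le1$. Then $f=\|x\|^2/2+f_7$ is $1/2$-strongly convex and $\|x^*\|\le r/2$, so the instance has the stated properties. Pairing opposite vectors shows that we may take $S_0=6$, so $\varepsilon=r/12$.

We may assume $\bar R\le c_1T^{1/3}$, where $c_1\le1$ is an absolute constant chosen after $\rho$.

**Size of the iterates.** Since $g^t=x_t+\nabla f_7(x_t)$, the update unrolls to
$$x_{t+1}=-\frac1t\sum_{u\le t}\big(\nabla f_7(x_u)+\tilde g^u\big).\tag{14}$$
Let $\Sigma_t:=\sum_{u\le t}\mathbb E\|\tilde g^u\|^2$. Then $\mathbb E\|x_{t+1}\|^2\le r^2+2\Sigma_t/t^2$. Also, $\mathbb E_t\|\tilde g^t\|^2\le S_t^2+R_t$ and $S_t\le7+\|x_t\|$. Hence
$$\Sigma_t\le\bar R+Ct+C\sum_{u<t}\Sigma_u/u^2.$$
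Gronwall's inequality gives $\Sigma_t\le C(t+T^{1/3})$. With $\tau_t:=\|x_t\|+r$, it follows that
$$\sum_{t\le T}\mathbb E[\tau_t+\tau_t^2]\le C\sqrt T.\tag{15}$$

**Coupling with a random walk.** The vector $a^t$ is within $\tau_t$ of $(1,1,1,1,1,1,0)$ in $\ell_1$. Thus $|S_t-6|\le\tau_t$, and $a^t/S_t$ is within $\tau_t/3$ in $\ell_1$ of the uniform law on $\{1,\dots,6\}$. By (1) and Cauchy–Schwarz, $\|p^t-a^t/S_t\|_1\le\sqrt{R_t}/6$.

Using a maximal coupling at each step, construct $J_t$ that is uniform on $\{1,\dots,6\}$ given the past, including the earlier $J_u$, and satisfies
$$\mathbb P(I_t\ne J_t\mid\text{past})\le\sqrt{R_t}+\tau_t.$$
The $J_t$ are independent, and the law of the run is unchanged.

Let $\mathbf n_t$ be the unit vector along $g^t_{I_t}$, chosen arbitrarily if that gradient is zero. Then
$$\|\hat g^t-6e_{J_t}\|\le\big|a^t_{I_t}/p^t_{I_t}-S_t\big|+|S_t-6|+6\|\mathbf n_t-e_{J_t}\|.$$
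The first term has conditional second moment $R_t$. The last norm is at most $\|x_t\|/3$ if $I_t=J_t$, and at most $2$ otherwise. By (15) and $\sum_t\mathbb E\sqrt{R_t}\le\sqrt{T\bar R}$,
$$\sum_{t\le T}\mathbb E\|\hat g^t-6e_{J_t}\|^2\le C\big(\sqrt{c_1}\,T^{2/3}+\sqrt T\big).\tag{16}$$
The martingale differences $\tilde g^t-6e_{J_t}$ are the conditionally centered versions of these vectors, so they obey the same bound.

Define $W_{t+1}:=-(6/t)\sum_{u\le t}e_{J_u}$ and $\mathcal T:=\{t\in\mathcal W:\|x_t-W_t\|\le r\}$. The hidden gradients contribute at most $r/2$ in (14). By Chebyshev's inequality and (16), every $t\in\mathcal W$ satisfies
$$\mathbb P(t\notin\mathcal T)\le C\sqrt{c_1}/\rho^2+o(1).\tag{17}$$

**Counting close pairs.** A pair $s<t$ counted by $Q$ has $\|W_t-W_s\|_\infty\le5r$. Given $J_1,\dots,J_{s-1}$, this confines $\sum_{u=s}^{t-1}e_{J_u}$ to a fixed cube of side at most $2rT$. Since $rT\to\infty$, the cube contains at most $C(rT)^3$ lattice points.

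A $k$-step simple random walk on $\mathbb Z^3$ gives each point probability at most $Ck^{-3/2}$ [17, Chapter 2]. Hence (13) holds with $H:=(rT)^2$, and now $\varepsilon H=\rho^3/12$.

Choose $\rho$ so that $\varepsilon\,\mathbb EQ\le T/192$. Then choose $c_1$ so that (17) is at most $1/2$ for large $T$, which gives $\mathbb E|\mathcal T|\ge T/4$. Lemma 5 yields $\bar R\ge cT^{1/3}$. ∎

### C.4 Proof of Proposition 2

Let $d=1$, $f_1(x)=x$ and $f_2'(x)=\min\{\max\{x,0\},1\}$. Start at $x_1=0$, and let $x_t$ switch between $0$ and $1$ with probability $q:=T^{-\delta}$ at each step, independently of everything else. The conditional expected step length is $q\le t^{-\delta}$ for $t\le T$. By (1),
$$R_t\ge p_2^t\ \text{ if }x_t=0,\qquad R_t\ge(1/p_2^t-4)_+\ \text{ if }x_t=1.$$

Let $\bar R$ be the expected regret and $H:=\lceil q^{-1/3}\rceil$. Take $T$ large enough that $qH\le1/8$ and $H\le T/3$. If $\bar R\ge T/(8H)$ we are done, so assume otherwise.

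For $t>H$, let $\mathcal B_t$ be the event that $x_{t-H}=0$ and index $2$ is not drawn at times $t-H,\dots,t-1$. We have $\mathbb P(x_{t-H}=0)\ge1/2$ and $\mathbb P(x_s=0,I_s=2)\le\mathbb ER_s$. A union bound gives
$$\mathbb P(\mathcal B_t)\ge\frac12-qH-\sum_{s=t-H}^{t-1}\mathbb ER_s.$$
Summing, $\sum_{t=H+1}^T\mathbb P(\mathcal B_t)\ge T/4-H\bar R\ge T/8$.

Index $1$ always returns the same norm. Therefore $\mathcal B_t$, and $p^t$ on that event, are determined by $x_1,\dots,x_{t-H}$ and the sampling randomness. Conditionally on these, on $\mathcal B_t$, the probability $\pi$ that $x_t=1$ lies in $[qH/2,1/2]$. The conditional mean of $R_t$ is thus at least
$$\frac{p_2^t}{2}+\pi\Big(\frac1{p_2^t}-4\Big)_+\ge\min\Big\{\frac1{16},\sqrt\pi\Big\}\ge cq^{1/3},$$
where the first inequality follows by treating $p_2^t\ge1/8$ and $p_2^t<1/8$ separately. Hence $\bar R\ge cTq^{1/3}=cT^{1-\delta/3}$. ∎
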